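\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmk}{Remark}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cN{\mathcal N}\def\cQ{\mathcal Q}
\def\cR{\mathcal R}\def\cT{\mathcal T}\def\cU{\mathcal U}\def\cV{\mathcal V}
\def\cW{\mathcal W}\def\cX{\mathcal X}\def\fM{\mathfrak M}\def\fC{\mathfrak C}
\def\sd{\mathsf d}\def\eps{\varepsilon}
\def\Reg{\operatorname{Reg}}\def\gw{\operatorname{gw}}\def\rad{\operatorname{rad}}
\renewcommand{\hat}{\widehat}

\title{\bf Universal Knowledge Transfer in Batch $Q^*$ Learning:\\ When a World Model Is No Larger Than One Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

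\begin{document}
\maketitle

\begin{abstract}
How large must a model learned from a source task be if it is to yield a near-optimal policy for every reward that may later be posed? We answer this question for Markov decision processes (MDPs) on $[0,1]^d$, $d\ge2$, whose rewards and transition densities are $\kappa$-smooth in the current state. With $n$ transitions and a model of $B$ bits, the minimax regret over all such rewards simultaneously is of order $n^{-\kappa/(2\kappa+d)}+B^{-\sigma/d}$. The exponent changes at $\kappa^*=\{d+3+\sqrt{(d-1)^2+16}\}/4$. Below this threshold $\sigma=\kappa$, so the whole MDP costs the same order of samples and bits as a single $Q^*$ function. Above it $\sigma=\frac{d+3}{2}-\frac{d-1}{2\kappa}$, and polynomially more bits are necessary. The bounds match up to constants, except for one logarithm at $\kappa=\kappa^*$. For general convex function classes with entropy exponent $\alpha$, the best possible exponent for the model size is $\max(\alpha,2)$. The same frozen model can be fine-tuned to targets with different dynamics, without further access to the source data.
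\end{abstract}

\section{Introduction}

Hospitals, retailers and learning platforms hold long records of sequential decisions that could help a new site with few records of its own. Often the holder can release only a fitted model, and must do so before knowing who will use it or with what objective. In supervised learning this is little obstacle. The source releases one regression function, and each target estimates a correction to it.

Chen, Chen and Jing (2024) identify a basic difference in batch reinforcement learning (RL). The regression response depends on the current estimate of $Q^*$, so their Transfer Fitted $Q$-Iteration (FQI) returns to the source data in every iteration. The source's own $Q^*$ function cannot replace these data. For example, it vanishes when the source reward is zero, whatever the dynamics. A summary that serves all future targets has to describe an operator on value functions. If one value function takes $p$ sieve coefficients, a table for that operator takes $p^2$. The transition density itself has no finite description, since their assumptions impose no regularity in the next state.

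We determine the size that is actually needed. We call a model \emph{universal} if one realization of it gives a near-optimal policy for all admissible rewards, including rewards chosen after its release. For $\kappa$-smooth MDPs in dimension $d\ge2$, the smallest universal model with regret $\eps$ has order
\[
\eps^{-d/\kappa}\ \text{ bits if }\kappa<\kappa^*,\qquad
\eps^{-2d\kappa/\{\kappa(d+3)-(d-1)\}}\ \text{ bits if }\kappa>\kappa^*,
\]
where
\begin{equation}\label{eq:kstar}
\kappa^*=\frac{d+3+\sqrt{(d-1)^2+16}}{4}.
\end{equation}
The first quantity is the number of bits in one $Q^*$ function. In both regimes the model can be learned at the statistical rate of a single task. The lower bounds apply to every method of storing knowledge from which policies are later computed.

The threshold comes from the maximum over actions. An optimal value function has kinks where the best action changes. A reward designer can move small pieces of a kink independently, so that small errors in the model all add up with one sign. The main technical step is to measure this freedom exactly, including for degenerate decision boundaries.

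Two further results concern general function approximation, for which Chen, Chen and Jing give an algorithm but leave the theory open. First, for any convex symmetric class with entropy of order $\eps^{-\alpha}$, a universal model needs at most $\eps^{-\max(\alpha,2)}$ bits up to logarithms. This exponent cannot be improved for any $\alpha$. Second, a frozen universal model can be fine-tuned at the regression rate of the class of task differences. For $\ell_1$ sieve differences, this gives the sample-size dependence of their iterative method from a single transfer.

\subsection{Literature and Organization}

\noindent\textbf{Transfer Learning for RL.}
Estimating a source function and then correcting it is standard in regression (Li, Cai and Li, 2022). For stationary batch RL, the closest works are Chen, Chen and Jing (2024) and Luo, Gan and Cong (2026). Both use source observations in each Bellman update. Our fine-tuning step evaluates both tasks on a common continuation value, as in the re-targeting of Chen, Li and Jordan (2022) and the Bellman alignment of Chen, Zhang, Chai and Yan (2026).

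\medskip\noindent\textbf{World Models.}
Judging a model by its action on value functions is due to Farahmand et al.\ (2017) and Grimm et al.\ (2020). Arumugam and Van Roy (2022) connect this view with lossy compression. Barreto et al.\ (2017) and Touati and Ollivier (2021) construct representations for rewards revealed later. In tabular exploration, serving all rewards costs an extra factor of the number of states in samples (Jin et al., 2020). Richens et al.\ (2025), Harwood et al.\ (2026) and Letcher et al.\ (2026) show that policies or $Q$-functions reveal information about the dynamics. To our knowledge, the metric entropy of smooth MDPs under value equivalence has not been determined before.

\medskip\noindent\textbf{Compression and Discrepancy.}
Zhu and Lafferty (2018) study estimation of one smooth function under a bit budget. Li, Lin and Woodruff (2023) show that storing the averages of $|\theta^\top x-b|$ under a distribution takes $\eps^{-2d/(d+3)}$ bits up to logarithms. They build on the zonoid bounds of Bourgain et al.\ (1989) and Matou\v{s}ek (1996). Their exponent, which concerns flat kinks and one distribution, is the limit of ours as $\kappa\to\infty$. Our lower bound combines Fourier averaging over hyperplanes, familiar from discrepancy theory, with the local deformation idea of Schmidt (1975). Our bound for general classes uses the multilevel Monte Carlo idea of Heinrich (1998).

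\medskip\noindent\textbf{Organization.}
Section~\ref{sec:model} defines universal transfer, Section~\ref{sec:alg} gives the procedure, and Section~\ref{sec:theory} states the results. All proofs are in the supplementary materials.

\section{Statistical Framework}\label{sec:model}

\paragraph{The MDP Class.}
The state space $\cX$ carries a probability measure, written $dx$. There are $m\ge2$ actions, the discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. An MDP $M=(r,\rho)$ has mean reward $r(x,a)$ and transition density $\rho(x'\mid x,a)$. Put
\[
V_Q=\max_aQ(\cdot,a),\qquad PV(x,a)=\int\rho(x'\mid x,a)V(x')\,dx',\qquad \cT_MQ=r+\gamma PV_Q .
\]
The function $Q^*$ is the fixed point of $\cT_M$, and $\pi^Q$ is a greedy policy for $Q$. The regret $\Reg_M(\pi)$ is the optimal expected discounted return minus that of $\pi$, from an initial density $\nu$.

Let $\cF$ be a convex, symmetric class of measurable functions on $\cX$ that is compact in the supremum norm. Let $\bar c$ bound both $\nu$ and the members of $\cF$. Define
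\begin{align*}
\fM&=\{(r,\rho):\ |r|\le1,\ r(\cdot,a)\in\cF,\ \rho(x'\mid\cdot,a)\in\cF\text{ for all }x',a\},\\
\cQ&=\{Q:\ |Q|\le H,\ Q(\cdot,a)\in H\cF\text{ for all }a\},\qquad \cV=\{V_Q:Q\in\cQ\},
\end{align*}
where $x'\mapsto\rho(x'\mid\cdot,a)$ is measurable as a map into $\cF$. A reward is \emph{admissible} if it meets the conditions in $\fM$. Since $1+\gamma H=H$, each $\cT_M$ with $M\in\fM$ maps $\cQ$ into itself. In particular $Q^*\in\cQ$.

\paragraph{Universal Transfer.}
An encoder observes $n_1$ transitions from a source $M^{(1)}\in\fM$ and outputs a possibly random message $W\in\{0,1\}^B$, with $B\ge2$. A decoder receives $W$ and an admissible reward $r$, and returns a policy $\pi_{W,r}$. The minimax universal regret is
\begin{equation}\label{eq:risk}
\cR(n_1,B)=\inf_{\text{encoder, decoder}}\ \sup_{M^{(1)}\in\fM}\ \EE\Big[\sup_{r}\Reg_{(r,\rho^{(1)})}(\pi_{W,r})\Big].
\end{equation}
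The outer supremum also covers $\nu$ and the sampling laws allowed by Assumption~\ref{as:main} below. The supremum over rewards is inside the expectation, so one message must serve all of them.

\paragraph{A Distance between MDPs.}
With $\|g\|_2^2=\sum_a\int g(x,a)^2dx$, define the \emph{Bellman distance}
\[
\sd(M,M')=\sup_{Q\in\cQ}\|\cT_MQ-\cT_{M'}Q\|_2 .
\]
This pseudometric controls planning for all rewards at once.

\begin{lemma}\label{lem:plan}
Let $M,M'\in\fM$ have transition densities $\rho,\rho'$. For any admissible $r$, let $Q'$ be the optimal action-value function of $(r,\rho')$. Then
$\Reg_{(r,\rho)}(\pi^{Q'})\le4\sqrt{\bar c}\,H^2\,\sd(M,M')$.
\end{lemma}

\section{Batch $Q^*$ Learning from a Frozen Model}\label{sec:alg}

\subsection{Pretraining on the Source}

The source uses a codebook $\fC\subset\fM$ of at most $2^B$ MDPs and a finite supremum-norm net $\cN\subset\cQ$. Both are fixed before the data are seen.

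\medskip\noindent\textsc{Step I.} For each $Q\in\cN$, regress $R+\gamma V_Q(X')$ on $(X,A)$ by least squares over $\cN$. Call the fit $\hat g_Q$.

\smallskip\noindent\textsc{Step II.} Release the index of
\[
\hat M\in\arg\min_{M\in\fC}\ \max_{Q\in\cN}\|\cT_MQ-\hat g_Q\|_2 .
\]
A user with a new reward and unchanged dynamics plans with the transition density of $\hat M$.

\subsection{Fine-Tuning on a Target}

A target $M^{(0)}\in\fM$ may have an unknown reward and different dynamics. It holds $n_0$ transitions and a finite class $\cG$ of corrections. Starting from $\hat Q_0=0$, it repeats the following steps for $\tau=1,\dots,\Upsilon$.

\medskip\noindent\textsc{Step III.} Take a fresh batch of $\lfloor n_0/\{2(\Upsilon-\tau+1)^2\}\rfloor$ transitions. Regress
\[
R+\gamma V_{\hat Q_{\tau-1}}(X')-\cT_{\hat M}\hat Q_{\tau-1}(X,A)
\]
on $(X,A)$ by least squares over $\cG$. Call the fit $\hat\delta_\tau$. It is any member of $\cG$ if the batch is empty.

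\smallskip\noindent\textsc{Step IV.} Let $\hat Q_\tau$ be an $L_2$ projection of $\cT_{\hat M}\hat Q_{\tau-1}+\hat\delta_\tau$ onto $\cQ$.

\medskip\noindent The output $\hat\pi$ is greedy for $\hat Q_\Upsilon$. The batch sizes sum to at most $n_0$.

\section{Theory}\label{sec:theory}

We write $N(S,\mathrm{dist},\eps)$ for a covering number. Constants in $\lesssim$ and $\asymp$ may depend on $\cF,m,\gamma,\bar c$ and the constants below. They do not depend on sample sizes, $B$, $\eps$ or the MDPs.

\begin{assumption}\label{as:main}
(a) For some $\alpha>0$, $\log N(\cF,\|\cdot\|_\infty,\eps)\lesssim\eps^{-\alpha}$ for $0<\eps\le1$.

(b) Each task supplies i.i.d.\ transitions $(X,A,R,X')$, independently of the other task. They satisfy $|R|\le1$, $\EE[R\mid X,A]=r(X,A)$ and $X'\sim\rho(\cdot\mid X,A)$. The density of $(X,A)$ is unknown, may depend on the task, and lies in $[c_\mu^{-1},c_\mu]$ for a constant $c_\mu\ge m$.
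\end{assumption}

Our main example is the H\"older ball $\Lambda(\kappa,c_0)$ on $[0,1]^d$ with Lebesgue measure. Its members have all derivatives of order at most $\lceil\kappa\rceil-1$ bounded by $c_0$. Those of the highest order are H\"older continuous with exponent $\kappa-\lceil\kappa\rceil+1$ and constant $c_0$. This is the smoothness condition in Assumption 4.3 of Chen, Chen and Jing (2024). It satisfies (a) with $\alpha=d/\kappa$, and this order is exact (Kolmogorov and Tikhomirov, 1959).

\subsection{Sharp Results for Transition Homogeneous Tasks}

The threshold \eqref{eq:kstar} is the larger solution of $\kappa=\frac{d+3}2-\frac{d-1}{2\kappa}$. Define
\[
\sigma=\kappa\quad\text{if }\kappa\le\kappa^*,\qquad\qquad
\sigma=\frac{d+3}2-\frac{d-1}{2\kappa}\quad\text{if }\kappa>\kappa^* .
\]
Thus $\sigma<\kappa$ exactly when $\kappa>\kappa^*$.

\begin{theorem}\label{thm:main}
Let $\cF=\Lambda(\kappa,c_0)$ with $d\ge2$, $c_0\ge2$ and $0<\kappa\ne\kappa^*$. Under Assumption~\ref{as:main}(b),
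\begin{align}
\log N(\fM,\sd,\eps)&\asymp\eps^{-d/\sigma}\quad\text{as }\eps\to0,\label{eq:entropy}\\
\cR(n_1,B)&\asymp\underbrace{n_1^{-\kappa/(2\kappa+d)}}_{\text{estimation error}}+\underbrace{B^{-\sigma/d}}_{\text{storage error}} .\label{eq:rate}
\end{align}
Steps I and II attain \eqref{eq:rate}. At $\kappa=\kappa^*$ both lower bounds still hold. The upper bounds hold there with $\{\log(1/\eps)/\eps\}^{d/\kappa}$ in \eqref{eq:entropy} and storage error $B^{-\kappa/d}\log B$ in \eqref{eq:rate}.
\end{theorem}

For $\kappa<\kappa^*$, a budget $B\asymp n_1^{d/(2\kappa+d)}$ makes storage free in rate. This is a constant number of bits per coefficient of the usual sieve estimator of one $Q^*$ function. Since $\kappa^*>(d+1)/2$, the regime covers any fixed smoothness in high enough dimension. For $d=3$ and $d=10$, the dimensions in the experiments of Chen, Chen and Jing, the thresholds are about $2.62$ and $5.71$. For $\kappa>\kappa^*$, every method with that budget loses a power of $n_1$.

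\begin{rmk}
The second regime is specific to optimal control. Replace $\cV$ by a bounded set of $\kappa$-smooth functions, as arises when evaluating smooth policies or using a soft maximum at a fixed temperature. Then Lemma~\ref{lem:key} below holds with $\cU_l=\{0\}$ and $\sigma=\kappa$, and our covering argument gives entropy $O(\eps^{-d/\kappa})$ for every $\kappa$.
\end{rmk}

\subsection{General Function Classes}

The next result needs no geometry on the state space.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:main} hold and put $\bar\alpha=\max(\alpha,2)$. Then, for $0<\eps\le1/2$,
\[
\log N(\fM,\sd,\eps)\lesssim\eps^{-\bar\alpha}\log^{2\bar\alpha+1}(1/\eps),\qquad
\cR(n_1,B)\lesssim n_1^{-1/(2+\alpha)}+B^{-1/\bar\alpha}\log^{5/2}B .
\]
For every $\alpha>0$, both bounds fail for some class satisfying the assumption if $\bar\alpha$ is replaced by a smaller number.
\end{theorem}

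Hence for every class with entropy exponent at least two, a universal model and a single value function have the same size up to logarithms. Below two, the entropy of $\cF$ no longer determines the model size.

\subsection{Results for Transition Heterogeneous Tasks}

We describe task differences by a class $\cQ'\subset2\cQ$ such that
\begin{equation}\label{eq:similar}
\cT_{M^{(0)}}Q-\cT_{M^{(1)}}Q\in\cQ'\qquad\text{for all }Q\in\cQ .
\end{equation}
Let $\cG\subset\cQ'$ be an $\eps_0$-net in $L_2$ with $\log|\cG|\le n_0\eps_0^2$. The smallest such $\eps_0$ is the usual entropy rate for regression over $\cQ'$.

\begin{theorem}\label{thm:tune}
Under Assumption~\ref{as:main}, for every fixed $\hat M\in\fM$ and every target satisfying \eqref{eq:similar}, Steps III and IV give
\[
\EE\Reg_{M^{(0)}}(\hat\pi)\lesssim\sd(\hat M,M^{(1)})+\eps_0+\gamma^\Upsilon .
\]
The expectation is over the target sample, and the constant does not depend on $\cQ'$.
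\end{theorem}

The source therefore need not know $\cQ'$ or $n_0$, and the target may be chosen after $\hat M$ is released.

To specialize to sieves, let $\xi(x,a)\in\RR^{mp}$, $p\ge2$, satisfy $\|\xi^\top\beta\|_2\lesssim\|\beta\|_2$. Suppose that $r^{(k)}$ and $\rho^{(k)}(x'\mid\cdot,\cdot)$ are uniformly within $O(p^{-\kappa/d})$ of $\xi^\top\beta_r^{(k)}$ and $\xi^\top\beta_\rho^{(k)}(x')$. The discrepancy condition of Chen, Chen and Jing is
\[
\|\beta_r^{(1)}-\beta_r^{(0)}\|_1+\int\|\beta_\rho^{(1)}(x')-\beta_\rho^{(0)}(x')\|_1\,dx'\le h .
\]

\begin{corollary}\label{cor:sieve}
Under these conditions and those of Theorem~\ref{thm:main}, with $\gamma^\Upsilon\le1/n_1$ and a suitable $\cG$,
\[
\EE\Reg_{M^{(0)}}(\hat\pi)\lesssim n_1^{-\frac{\kappa}{2\kappa+d}}+B^{-\frac\sigma d}
+\min\Big\{n_0^{-\frac{\kappa}{2\kappa+d}},\ p^{-\frac\kappa d}+\Big[h\wedge\sqrt h\Big(\frac{\log p}{n_0}\Big)^{1/4}\Big]\Big\}.
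\]
\end{corollary}

\begin{rmk}
Suppose $n_1\ge n_0$ and the storage error is at most the first term. For every $p$, this bound is then at most the statistical rate in Theorem 4.6 of Chen, Chen and Jing (2024), with their heterogeneity factor $C_\Sigma$ replaced by one. The comparison is for one source, fixed $\gamma$, bounded rewards and independent transitions. Our tuning uses $\kappa$ and $h$. The storage lower bound of Theorem~\ref{thm:main} concerns \eqref{eq:risk} and is not claimed when target transitions are available.
\end{rmk}

\section{Conclusion}

A source task can transfer its dynamics once, for all later rewards, at the statistical rate of a single task. For smooth MDPs the required model is the size of one value function below $\kappa^*$ and polynomially larger above it. These results are information-theoretic, since our procedure searches exponentially large nets. Efficient constructions, the sharp dependence on $1-\gamma$, and the logarithm at $\kappa^*$ are not settled here.

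\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Arumugam, D. and Van Roy, B. (2022). Deciding what to model: value-equivalent sampling for reinforcement learning. \emph{NeurIPS}.

Barreto, A. et al.\ (2017). Successor features for transfer in reinforcement learning. \emph{NeurIPS}.

Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. \emph{Acta Math.} 162.

Chen, E., Chen, X. and Jing, W. (2024). Data-driven knowledge transfer in batch $Q^*$ learning. arXiv:2404.15209.

Chen, E., Li, S. and Jordan, M. I. (2022). Transfer $Q$-learning. arXiv:2202.04709.

Chen, E., Zhang, E., Chai, J. and Yan, Y. (2026). One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924.

Farahmand, A.-M., Barreto, A. and Nikovski, D. (2017). Value-aware loss function for model-based reinforcement learning. \emph{AISTATS}.

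Grimm, C., Barreto, A., Singh, S. and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}.

Harwood, A., Faustino, J. and Altair, A. (2026). Calculating mutual information between a reward maximizer and its environment. arXiv:2602.12963.

Heinrich, S. (1998). Monte Carlo complexity of global solution of integral equations. \emph{J. Complexity} 14.

Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. \emph{ICML}.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Letcher, A. et al.\ (2026). Inverting the Bellman equation: from $Q$-values to world models. arXiv:2606.21173.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{JRSS B} 84.

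Li, Y., Lin, H. and Woodruff, D. P. (2023). The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. \emph{SODA}. arXiv:2211.07132.

Luo, Z., Gan, G. and Cong, L. W. (2026). Direct knowledge transfer for offline $Q$-learning. arXiv:2611.01942.

Matou\v{s}ek, J. (1996). Improved upper bounds for approximation by zonotopes. \emph{Acta Math.} 177.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Richens, J. et al.\ (2025). General agents need world models. \emph{ICML}.

Schmidt, W. M. (1975). Irregularities of distribution IX. \emph{Acta Arith.} 27.

Touati, A. and Ollivier, Y. (2021). Learning one representation to optimize all rewards. \emph{NeurIPS}.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264.

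Zhu, Y. and Lafferty, J. (2018). Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
\par}

\newpage\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Notations and Standard Tools}

The letters $C,c$ denote positive constants that may change between lines. For a subset $\cU$ of a Hilbert space, let $\rad(\cU)=\sup_{u\in\cU}\|u\|$. Its Gaussian width is $\gw(\cU)=\EE\sup_{u\in\cU}|Z(u)|$, where $Z$ is the isonormal process. Width is subadditive under sums of sets and does not increase under orthogonal projection. The first four facts below are in Ledoux and Talagrand (1991) or Vershynin (2018).

\begin{itemize}
\item \emph{Dudley.} $\gw(\cU)\lesssim\rad(\cU)+\int_0^{\rad(\cU)}\sqrt{\log N(\cU,\|\cdot\|,\eta)}\,d\eta$.
\item \emph{Chevet.} For a standard Gaussian $p\times q$ matrix $G$ and $\cW\subset\RR^q$, we have $\EE\sup_{v\in\cW}\|Gv\|_2\lesssim\sqrt p\,\rad(\cW)+\gw(\cW)$.
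\item \emph{Dual Sudakov.} For a seminorm $\|\cdot\|$ on a Euclidean space and $b>0$, the Euclidean unit ball is covered by at most $2e^b$ seminorm balls of radius $Cb^{-1/2}\EE\|G\|$, where $G$ is standard Gaussian.
\item \emph{Talagrand.} If $F$ is convex and $L$-Lipschitz and $\omega$ has independent uniform signs, then $\PP(|F(\omega)-\EE F(\omega)|\ge u)\le Ce^{-cu^2/L^2}$.
\item \emph{Pinelis (1994).} If $Z_1,\dots,Z_n$ are independent centered Hilbert-valued variables with $\|Z_i\|\le L$, then $\PP(\|\sum_iZ_i\|\ge u)\le2e^{-u^2/(2nL^2)}$.
\end{itemize}

We also use the usual bound for least squares over a finite class $\cG$. Suppose responses and candidates are bounded, the regression function is $g^*$, and the design satisfies Assumption~\ref{as:main}(b). With $n$ observations and probability at least $1-e^{-u}$,
\begin{equation}\label{eq:ls}
\|\hat g-g^*\|_2^2\lesssim\min_{g\in\cG}\|g-g^*\|_2^2+\frac{\log(2|\cG|)+u}{n}.
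\end{equation}
Indeed, the excess loss of each $g$ has variance at most a constant times its mean, so Bernstein's inequality and a union bound apply.

\section{Technical Proofs}

\subsection{Planning and Estimation}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Let $\|g\|_*$ be the supremum of $\int\max_a|g(x,a)|\,u(x)\,dx$ over probability densities $u\le\bar c$. Then $\|g\|_*\le\sqrt{\bar c}\|g\|_2$. Transition densities are at most $\bar c$, so
\begin{equation}\label{eq:contract}
\|\cT_MQ-\cT_MQ'\|_*\le\|\cT_MQ-\cT_MQ'\|_\infty\le\gamma\|Q-Q'\|_* .
\end{equation}
Telescoping the Bellman equation gives, with $V^*=V_{Q^*}$,
\begin{equation}\label{eq:pdl}
\Reg_M(\pi)=\sum_{t\ge0}\gamma^t\,\EE_\pi[V^*(X_t)-Q^*(X_t,A_t)] .
\end{equation}
Every $X_t$ has density at most $\bar c$. Under $\pi^Q$, the bracket is at most $2\max_a|Q-Q^*|(X_t,a)$. Thus
\begin{equation}\label{eq:greedy}
\Reg_M(\pi^Q)\le2H\|Q-Q^*\|_* .
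\end{equation}
Comparing $Q$ with $0\in\cQ$ in the definition of $\sd$ gives $\gamma\|(P-P')V_Q\|_2\le2\sd(M,M')$. Let $Q^*$ be optimal for $(r,\rho)$. By \eqref{eq:contract},
\[
\|Q'-Q^*\|_*\le2\sqrt{\bar c}\,\sd(M,M')+\gamma\|Q'-Q^*\|_* .
\]
Now apply \eqref{eq:greedy}.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\eps_1=n_1^{-1/(2+\alpha)}$, let $\cN$ be a minimal $\eps_1$-net of $\cQ$, and let $\fC$ be an $\eta$-net of $(\fM,\sd)$. Then $\EE\,\sd(\hat M,M^{(1)})\lesssim\eps_1+\eta$. Consequently $\cR(n_1,B)\lesssim\eps_1+\eta$ if $|\fC|\le2^B$.
\end{lemma}

\begin{proof}
We have $\log|\cN|\lesssim\eps_1^{-\alpha}=n_1\eps_1^2$. Each regression function $\cT_{M^{(1)}}Q$ lies in $\cQ$, hence within $\eps_1$ of $\cN$. Apply \eqref{eq:ls} with a union bound over $Q\in\cN$ and integrate the tail. This shows that $S=\max_{Q\in\cN}\|\hat g_Q-\cT_{M^{(1)}}Q\|_2$ has mean $O(\eps_1)$.

Some member of $\fC$ has objective at most $S+\eta$ in Step II. Hence $\|\cT_{\hat M}Q-\cT_{M^{(1)}}Q\|_2\le2S+\eta$ on $\cN$. By \eqref{eq:contract} this extends to $\cQ$ at an additional cost $O(\eps_1)$. The last claim follows from Lemma~\ref{lem:plan}.
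\end{proof}

Rewards can be covered with entropy $O(\eps^{-\alpha})$, and actions can be treated separately. For the upper bounds it therefore remains to cover, for one fixed action, the operators $P$ in the seminorm
\[
\|P\|_\cV=\sup_{V\in\cV}\|PV\|_2 .
\]

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}

We first count the cubes that meet a kink of a given steepness. This count bounds the Gaussian width of the fine-scale part of $\cV$. We then split $P$ into blocks by scale and cover each block using that width.

Let $\Pi_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\lceil\kappa\rceil$ on each dyadic cube of level $j$, that is, of side $2^{-j}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. The range of $\Delta_j$ has dimension $O(2^{jd})$. For $j\ge1$ it has an orthonormal basis in which each function is supported on one cube of level $j-1$ and is orthogonal to the polynomials of that degree. There are $O(1)$ basis functions per cube. By Taylor's theorem, $\|f-\Pi_jf\|_2\lesssim2^{-j\kappa}$ on any fixed $\kappa$-H\"older ball.

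The first lemma uses local polynomial approximation in the manner of Yomdin (1983).

\begin{lemma}\label{lem:count}
Let $\kappa>1$, $f\in\Lambda(\kappa,2Hc_0)$ and $\theta>0$. At most $C2^{k(d-1)}\theta^{-1/(\kappa-1)}$ closed cubes of level $k$ contain both a zero of $f$ and a point where $\max_i|\partial_if|\ge\theta$.
\end{lemma}

\begin{proof}
We may assume $\theta\le2Hc_0$. We first show that, for all $\eta>0$,
\begin{equation}\label{eq:vol}
\operatorname{vol}\{|f|\le\eta,\ |\partial_if|\ge\theta\}\lesssim(\eta/\theta)\,\theta^{-1/(\kappa-1)} .
\end{equation}
Split a line in direction $i$ into $O(\theta^{-1/(\kappa-1)})$ intervals, on each of which $\partial_if$ is within $\theta/4$ of a Taylor polynomial $T$. On such an interval, $\{|T|\ge\theta/2\}$ contains $\{|\partial_if|\ge\theta\}$ and has $O(1)$ components. On each component $f$ is monotone with slope at least $\theta/4$ in absolute value. So $|f|\le\eta$ on a length of at most $8\eta/\theta$. Fubini's theorem gives \eqref{eq:vol}.

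Put $w=2^{-k}$ and let $A$ be a large constant. If $\theta\le Aw^{\kappa-1}$, the trivial count $w^{-d}$ suffices. Otherwise, group the cubes according to the $\theta'\in\{\theta,2\theta,4\theta,\dots\}$ for which the supremum of $\max_i|\partial_if|$ on the cube lies in $[\theta',2\theta')$.

On a cube in this group, $|f|\le2d\theta'w$. Moreover, some $\partial_if$ is within $Cw^{\kappa-1}\le\theta'/8$ of a polynomial with supremum norm at least $7\theta'/8$. A polynomial of bounded degree exceeds half its supremum norm in absolute value on a fixed fraction of a cube. Hence $|\partial_if|\ge\theta'/4$ on that fraction. By \eqref{eq:vol}, the group has $O(w^{1-d}(\theta')^{-1/(\kappa-1)})$ cubes. Summing over $\theta'$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
Put $\lambda=\max(\sigma-d/2,0)$. There are $t\in(\lambda,\kappa)$ and sets $\cU_l\subset L_2$, $l\ge0$, with
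\[
\rad(\cU_l)\lesssim2^{-lt},\qquad\gw(\cU_l)\lesssim2^{l(d/2-\sigma)},\qquad
\sup_{V\in\cV}\inf_{U\in\cU_l}\|V-\Pi_lV-U\|_2\lesssim2^{-l\kappa}.
\]
At $\kappa=\kappa^*$ the width bound has an additional factor $l+1$.
\end{lemma}

\begin{proof}
Members of $\cV$ are uniformly H\"older continuous with exponent $\kappa\wedge1$. If $\kappa\le1$, then $\lambda=0$ and we take $\cU_l=\{0\}$ and $t=\kappa/2$.

If $1<\kappa<d/2$, then $\lambda=0$ and $\sigma=\kappa$. Take $t=1$ and let $\cU_l$ be the image under $I-\Pi_l$ of a minimal $2^{-l\kappa}$-net of $\cV$. Its entropy at radius $\eta$ is $O(\eta^{-d/\kappa}\wedge2^{ld})$. Dudley's bound gives width $O(2^{l(d/2-\kappa)})$.

Now let $\kappa>1$ and $\kappa\ge d/2$. Put $\lambda_1=\frac32-\frac{d-1}{2\kappa}\in(\frac12,\frac32)$. Then $\lambda=\sigma-d/2=\min(\kappa-d/2,\lambda_1)$. Fix $t$ with $\lambda<t<\min(\kappa,3/2)$.

\smallskip\noindent\textbf{Layers.}
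Fix $i\ge1$ and $\ell=2^{-i}$. For each basis function $\psi$ in the range of $\Delta_i$, put $v_\psi=\ell^{-d/2}\langle V,\psi\rangle$. Since $V$ is Lipschitz, $|v_\psi|\lesssim\ell$. Let $[v]_s$ denote truncation of $v$ to $[-s,s]$, and put $\Phi_s(v)=[v]_{2s}-[v]_s$. This function is 1-Lipschitz, is bounded by $s$, and vanishes on $[-s,s]$.

For a large constant $A\ge1$, let $s$ run through $A\ell^\kappa,2A\ell^\kappa,4A\ell^\kappa,\dots$. Define $z$ by $s=\ell z^{\kappa-1}$. Then
\begin{equation}\label{eq:layers}
\Delta_iV=V_i^\circ+\sum_zV_{i,z},\qquad V_{i,z}=\ell^{d/2}\sum_\psi\Phi_s(v_\psi)\psi,\qquad\|V_i^\circ\|_2\lesssim\ell^\kappa,
\end{equation}
where $V_i^\circ$ has coefficients $\ell^{d/2}[v_\psi]_{A\ell^\kappa}$. The values of $z$ form a geometric progression, and only $\ell\le z\le C$ contribute.

\smallskip\noindent\textbf{Size of a layer.}
Let $V=V_Q$, suppose $|v_\psi|>s$, and let $I_\psi$ be the supporting cube of $\psi$. Choose an action $a_0$ that is greedy at some $x_0\in I_\psi$. Smoothness of $Q(\cdot,a_0)$ gives
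\[
|v_\psi|\le C\ell^\kappa+C\sup_{I_\psi}\{V-Q(\cdot,a_0)\}.
\]
As $A$ is large, some $f=Q(\cdot,a)-Q(\cdot,a_0)$ reaches $cs$ on $I_\psi$, while $f(x_0)\le0$. Thus $I_\psi$ contains a zero of $f$ and a point where a partial derivative has size at least $cs/\ell=cz^{\kappa-1}$.

Call a dyadic cube \emph{marked} if it contains such an $I_\psi$. Apply Lemma~\ref{lem:count} to each pair of actions. For every $k\le i-1$, there are $O(2^{k(d-1)}/z)$ marked cubes of level $k$. In particular, $V_{i,z}$ has $O(\ell^{1-d}/z)$ nonzero coefficients, and
\begin{equation}\label{eq:layer-rad}
\|V_{i,z}\|_2\lesssim s(\ell/z)^{1/2}=z^\kappa(\ell/z)^{3/2}\le z^{\kappa-t}\ell^t .
\end{equation}

\smallskip\noindent\textbf{Width of a layer.}
Fix $k\le i-1$. The marked cubes of level at most $k$ form a tree. Since $d\ge2$, it has $O(2^{k(d-1)}/z)$ nodes. At a node of level $k'$, record which children are in the tree. Also record the Taylor polynomial of each $Q(\cdot,a)$ at the center, in coordinates rescaled to the cube, with coefficients rounded to multiples of $2^{-k'\kappa}$. These polynomials approximate $Q$ on the cube within $O(2^{-k'\kappa})$. By equivalence of norms on polynomials, the record at a child has $O(1)$ possibilities given that of its parent. There are therefore at most $\exp(C2^{k(d-1)}/z)$ complete records.

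Suppose $Q$ and $Q'$ have the same record. Then $|V_Q-V_{Q'}|\lesssim2^{-k\kappa}$ on the marked cubes of level $k$, and both layers vanish elsewhere. The difference of the layers has $O(\ell^{1-d}/z)$ nonzero coefficients. Its norm is thus $O(2^{-k\kappa}(\ell/z)^{1/2})$. Writing $\cV_{i,z}=\{V_{i,z}:V\in\cV\}$, we obtain
\begin{equation}\label{eq:layer-ent}
\log N\big(\cV_{i,z},\|\cdot\|_2,C\delta(\ell/z)^{1/2}\big)\lesssim\delta^{-(d-1)/\kappa}/z
\end{equation}
for $\ell^\kappa\le\delta\le s$.

The bound also holds for $\delta<\ell^\kappa$. A record with $k=i-1$ confines the layer to a ball of radius $O(\ell^\kappa(\ell/z)^{1/2})$ in dimension $O(\ell^{1-d}/z)$. Refining this ball adds entropy $O\{(\ell^{1-d}/z)\log(C\ell^\kappa/\delta)\}$, which is within \eqref{eq:layer-ent}. Because $(d-1)/(2\kappa)<1$, Dudley's integral converges and gives
\begin{equation}\label{eq:layer-gw}
\gw(\cV_{i,z})\lesssim(\ell/z)^{1/2}z^{-1/2}s^{1-(d-1)/(2\kappa)}=z^{\kappa-d/2-\lambda_1}\ell^{\lambda_1}.
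\end{equation}

\smallskip\noindent\textbf{Summation.}
Let $\cU_l$ consist of the sums $\sum_{i>l}\sum_{z>2^{-l}}V_{i,z}$ for $V\in\cV$. By \eqref{eq:layer-rad} its radius is $O(2^{-lt})$. By \eqref{eq:layers} and \eqref{eq:layer-rad}, the omitted part of $V-\Pi_lV$ has norm at most
\[
C\sum_{i>l}\big(2^{-i\kappa}+2^{-l(\kappa-t)}2^{-it}\big)\lesssim2^{-l\kappa}.
\]
Finally, summing \eqref{eq:layer-gw} over $2^{-l}<z\le C$ and $i>l$ gives
\[
\gw(\cU_l)\lesssim2^{-l\lambda_1}\max\{1,2^{-l(\kappa-d/2-\lambda_1)}\}=2^{-l\lambda}.
\]
The sum over $z$ contributes an extra factor $l+1$ only if $\kappa-d/2=\lambda_1$, that is, if $\kappa=\kappa^*$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\cW\subset\RR^q$ be bounded and $b>0$. In the seminorm $\sup_{v\in\cW}\|\Theta v\|_2$, the Hilbert--Schmidt unit ball of $\RR^{p\times q}$ is covered by at most $2e^b$ balls of radius
\[
C\{\sqrt p\,\rad(\cW)+\gw(\cW)\}\,b^{-1/2}e^{-b/(2pq)} .
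\]
\end{lemma}

\begin{proof}
The Chevet and dual Sudakov inequalities give at most $2e^{b/2}$ balls of this radius without the exponential factor. Put $\eta=3e^{-b/(2pq)}$. If $\eta\ge1$, we are done. Otherwise a volume comparison covers each ball by at most $(3/\eta)^{pq}=e^{b/2}$ balls of $\eta$ times its radius.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Fix $J\ge1$ and first let $\kappa\ne\kappa^*$. Applying Taylor's theorem to $\rho(x'\mid\cdot,a)$ and integrating over $x'$ gives
\[
\|\Delta_jP\|_{\rm HS}\lesssim2^{-j\kappa},\qquad\|(I-\Pi_J)P\|_{\rm HS}\lesssim2^{-J\kappa},\qquad\|P\|_{\rm HS}\lesssim1 .
\]
For $l\le J$ put $\cW_l=\Delta_l\cV$. By compactness of $\cV$, choose a finite $\cW_{J+1}\subset\cU_J$ that approximates $(I-\Pi_J)\cV$ within $O(2^{-J\kappa})$. For $1\le l\le J$, the set $\cW_l$ lies within $O(2^{-l\kappa})$ of $\Delta_l\cU_{l-1}$, in a space of dimension $O(2^{ld})$. Lemma~\ref{lem:key} therefore gives, for $0\le l\le J+1$,
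\[
\rad(\cW_l)\lesssim2^{-lt},\qquad\gw(\cW_l)\lesssim2^{l(d/2-\sigma)} .
\]
For any two transition operators in the class,
\begin{equation}\label{eq:split}
\|P-P'\|_\cV\le C2^{-J\kappa}+\sum_{j=0}^J\sum_{l=0}^{J+1}\sup_{v\in\cW_l}\|\Delta_j(P-P')v\|_2 .
\end{equation}

Apply Lemma~\ref{lem:block} to the restriction of $\Delta_jP$ to the span of $\cW_l$, with budget
\[
b_{jl}=2^{Jd-2\zeta D_{jl}},\qquad D_{jl}=|j+l-J|+(j\wedge l),
\]
where $\zeta>0$ is a small constant. A value of the pair $(|j+l-J|,j\wedge l)$ arises from at most four pairs $(j,l)$. Hence $\sum_{j,l}2^{-cD_{jl}}=O(1)$ for each $c>0$. The product of all block covers thus has log-cardinality $O(2^{Jd})$.

Without its exponential factor, the covering radius of block $(j,l)$ is at most
\begin{align*}
C2^{-j\kappa}\big(2^{jd/2-lt}+2^{l(d/2-\sigma)}\big)b_{jl}^{-1/2}
&\lesssim2^{-J\sigma+\zeta D_{jl}}\big(2^{(J-j)\lambda-lt}+2^{(J-l)\lambda-jt}\big)\\
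&\lesssim2^{-J\sigma+\zeta D_{jl}}\,2^{(J-j-l)\lambda-(t-\lambda)(j\wedge l)} .
\end{align*}
Here we used $\sigma,t\le\kappa$, $j\le J$ and $l\le J+1$. There are two cases.
\begin{itemize}
\item If $j+l>J$, then $D_{jl}\le2(j\wedge l)+1$. The last factor is $O(2^{-(t-\lambda)D_{jl}/2})$.
\item If $j+l\le J$, the block has dimension $pq\lesssim2^{(j+l)d}$. The exponential factor is at most $C(pq/b_{jl})^{t/d}\lesssim2^{-t(J-j-l)+2\zeta tD_{jl}/d}$. Its product with the last factor is $O(2^{-(t-\lambda-2\zeta t/d)D_{jl}})$.
\end{itemize}
For small $\zeta$, every block therefore has radius $O(2^{-J\sigma-cD_{jl}})$. By \eqref{eq:split}, two operators assigned to the same ball in every block are within $O(2^{-J\sigma})$ of each other.

Take the product over actions and a cover of the rewards, and choose one MDP from each nonempty cell. This is a net of $\fM$ with radius $O(2^{-J\sigma})$ and entropy $O(2^{Jd})$. At $\kappa=\kappa^*$ the radius is multiplied by $J+1$. This proves the entropy bounds. The regret bounds follow from Lemma~\ref{lem:est} with $2^{Jd}$ a small multiple of $B$. For bounded $B$ they are trivial.
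\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bounds}

Take the initial state and the design to be uniform, and the source reward to be identically zero. Fix disjoint closed cubes $\cX_0,\cX_1$ in the interior of $[0,1]^d$. Put $\varsigma(1)=1$ and $\varsigma(a)=-1$ for $a\ge2$. We use the densities
\begin{equation}\label{eq:hard}
\rho(x'\mid x,a)=1+\varsigma(a)\phi(x)g(x').
\end{equation}
Here $\phi\in\Lambda(\kappa,1/2)$ is supported in $\cX_0$, and $g$ is supported in $\cX_1$ with $|g|\le1$ and $\int g=0$. These densities are allowed in $\fM$.

\begin{lemma}\label{lem:conflict}
Let $\rho,\rho'$ have the form \eqref{eq:hard}, with components $(\phi,g)$ and $(\phi',g')$. Let $f\in\Lambda(\kappa,1/2)$ vanish on $\cX_0$, and put $G=\langle g,|f|\rangle\phi$ and $G'=\langle g',|f|\rangle\phi'$. There is an admissible $r$ such that every policy satisfies
\[
\Reg_{(r,\rho)}(\pi)+\Reg_{(r,\rho')}(\pi)\ge\gamma\int|G-G'|\,dx .
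\]
\end{lemma}

\begin{proof}
Take $r(x,a)=\varsigma(a)\{f(x)-\gamma(G+G')(x)/2\}$, which lies in $\Lambda(\kappa,3/4)$. Outside $\cX_0$ the next state is uniform. So in both MDPs $V^*$ equals $|f|$ plus a constant on $\cX_1$. On $\cX_0$, up to additive constants, $Q^*$ is then $\varsigma(a)\gamma(G-G')/2$ in the first MDP and its negative in the second. Any action at $x\in\cX_0$ loses $\gamma|G-G'|(x)$ in one of them. Keep only the term $t=0$ in \eqref{eq:pdl}.
\end{proof}

Call a finite family $\{\rho_\omega:\omega\in\Omega\}$ \emph{$\eps$-conflicting} if each pair admits a reward under which the two regrets of every policy sum to at least $2\eps$. By Lemma~\ref{lem:plan}, such a family is $c\eps$-separated in $\sd$. Also, any one message gives worst-case regret below $\eps$ for at most one $\omega$. For uniform $\omega$, Fano's inequality yields
\begin{equation}\label{eq:fano}
\cR(n_1,B)\ge\eps\Big(1-\frac{I(\omega;W)+\log2}{\log|\Omega|}\Big),\qquad I(\omega;W)\le B\log2 .
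\end{equation}

\medskip\noindent\textbf{Variation in the current state.}
Fix $f$ and $g$ as above with $\langle g,|f|\rangle\ne0$. Let $\phi_\omega$ be a signed sum of order $w^{-d}$ disjoint smooth bumps in $\cX_0$, of width $w$ and height $cw^\kappa$. The Varshamov--Gilbert bound and Lemma~\ref{lem:conflict} give a $cw^\kappa$-conflicting family with $\log|\Omega|\gtrsim w^{-d}$. This proves $\log N(\fM,\sd,\eps)\gtrsim\eps^{-d/\kappa}$.

The Kullback--Leibler divergence of one transition from the law with $\rho=1$ is $O(w^{2\kappa})$. Hence $I(\omega;W)\lesssim\min(B,n_1w^{2\kappa})$. Take $w^{-d}$ to be a large multiple of $\min(B,n_1^{d/(2\kappa+d)})$. Then \eqref{eq:fano} gives
\[
\cR(n_1,B)\gtrsim n_1^{-\kappa/(2\kappa+d)}+B^{-\kappa/d}.
\]
This settles $\kappa\le\kappa^*$. For $\kappa>\kappa^*$, the next lemma gives the remaining entropy bound. It also gives the storage term, by \eqref{eq:fano} with $\ell^{-d}$ a large multiple of $B$.

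\begin{lemma}[Variation in the next state]
Let $\kappa>\kappa^*$. For all small $\ell$ there is a $c\ell^\sigma$-conflicting family with $\log|\Omega|\gtrsim\ell^{-d}$.
\end{lemma}

\begin{proof}
Fix a nonzero $\phi$. Divide $\cX_1$ into cubical \emph{patches} of side $w\asymp\ell^{1/\kappa}$, and note that $w/\ell\to\infty$. In the middle third of each patch place order $(w/\ell)^d$ grid \emph{cells} of side $\ell$. There are $q\asymp\ell^{-d}$ cells in all, with centers $x_k$.

Let $\nabla^2$ be the Laplacian. Choose a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ such that $\varphi=(\nabla^2)^d\chi$ satisfies $|\varphi|\le1$. Then $\varphi$ is nonzero and orthogonal to affine functions. For $\beta\in\RR^q$ put
\[
g_\beta=\sum_k\beta_k\,\varphi\Big(\frac{\cdot-x_k}{\ell}\Big),\qquad
\chi_\beta=\sum_k\beta_k\,\chi\Big(\frac{\cdot-x_k}{\ell}\Big).
\]
We will use $g_\omega$ in \eqref{eq:hard} for selected $\omega\in\{\pm1\}^q$.

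\smallskip\noindent\textbf{Flat kinks.}
For $y=(\theta,b)\in S^{d-1}\times\RR$, define $v_y\in\RR^q$ by
\[
\langle v_y,\beta\rangle=\int g_\beta(x)\,|\theta^\top x-b|\,dx .
\]
Its $k$th coordinate is $O(\ell^{d+1})$, and is zero unless the hyperplane $\theta^\top x=b$ meets cell $k$. All integrands in $y$ below are thus supported on a fixed set of finite measure.

If $g=\nabla^2\Psi$ with $\Psi\in C_c^\infty$, integration by parts shows that $\int g\,|\theta^\top x-b|\,dx$ is twice the integral of $\Psi$ over the hyperplane. The Fourier transform of that hyperplane integral in $b$ is $u\mapsto\hat\Psi(u\theta)$. Plancherel's theorem and polar coordinates give
\[
\int\langle v_y,\beta\rangle^2dy=c_d\int_{\RR^d}|\hat g_\beta(\xi)|^2\,|\xi|^{-d-3}d\xi .
\]
Since $|\hat g_\beta|=|\ell\xi|^{2d}|\hat\chi_\beta|$, the integrand is at most $\ell^{d+3}(|\hat g_\beta|^2+|\hat\chi_\beta|^2)$. The cells are disjoint, so
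\begin{equation}\label{eq:bessel}
\int\langle v_y,\beta\rangle^2dy\lesssim\ell^{2d+3}\|\beta\|_2^2 .
\end{equation}
For a coordinate vector $\beta$, scaling shows that the left side equals $c\ell^{2d+3}$ with $c>0$.

Let $v_{y,i}$ be the restriction of $v_y$ to the cells in patch $i$. Then $\int\|v_{y,i}\|_2^2dy\asymp(w/\ell)^d\ell^{2d+3}$. A hyperplane meets $O((w/\ell)^{d-1})$ cells of a patch, so $\|v_{y,i}\|_2\lesssim(w/\ell)^{(d-1)/2}\ell^{d+1}$. Divide the first estimate by the second and sum over patches:
\begin{equation}\label{eq:mean}
\sum_i\int\|v_{y,i}\|_2\,dy\gtrsim w^{-(d-1)/2}\ell^{(d+3)/2}\asymp\ell^\sigma .
\end{equation}

\smallskip\noindent\textbf{A packing.}
Put $y^+=(\theta,b+d\ell)$ and $u_{y,i}=v_{y^+,i}-v_{y,i}$. No cell meets both hyperplanes, because its diameter is $\sqrt d\,\ell<d\ell$. Hence $\|u_{y,i}\|_2\ge\|v_{y,i}\|_2$. Consider the seminorm
\[
F(\beta)=\int\sum_i|\langle u_{y,i},\beta\rangle|\,dy .
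\]
For independent uniform sign vectors $\omega,\omega'$, Khintchine's inequality and \eqref{eq:mean} give $\EE F(\omega-\omega')\gtrsim\ell^\sigma$. For each $y$, only $O(w^{1-d})$ patches contribute. Cauchy--Schwarz and \eqref{eq:bessel}, applied patch by patch, give
\[
F(\beta)\lesssim w^{-(d-1)/2}\ell^{d+3/2}\|\beta\|_2\asymp\ell^\sigma q^{-1/2}\|\beta\|_2 .
\]
Talagrand's inequality now yields $\PP\{F(\omega-\omega')\le c\ell^\sigma\}\le Ce^{-c_1q}$. Draw $\lfloor e^{c_1q/3}\rfloor$ independent sign vectors and take a union bound over pairs. For small $\ell$ we obtain a set $\Omega$ of this size with $F(\omega-\omega')>c\ell^\sigma$ for all distinct members.

\smallskip\noindent\textbf{Bending the kink.}
Fix such a pair and put $\beta=\omega-\omega'$. Some $y=(\theta,b)$ with $|b|\le C$ satisfies $\sum_i|\langle u_{y,i},\beta\rangle|\gtrsim\ell^\sigma$. Let $\psi_0$ be a fixed smooth function equal to one on $\cX_1$ and zero on $\cX_0$. Let $\psi_i$ be a rescaled smooth cutoff supported in patch $i$ and equal to one on its middle third. For a set $S$ of patches put
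\[
f_S(x)=\eta\,\psi_0(x)\Big\{\theta^\top x-b-d\ell\sum_{i\in S}\psi_i(x)\Big\}.
\]
Because $\ell\asymp w^\kappa$, a small constant $\eta$ ensures $f_S\in\Lambda(\kappa,1/2)$ for all $S$. Moreover,
\[
\langle g_\beta,|f_S|\rangle=\eta\langle v_y,\beta\rangle+\eta\sum_{i\in S}\langle u_{y,i},\beta\rangle .
\]
Take $S$ to be the set of positive summands, and then its complement. The two values differ by $\eta\sum_i|\langle u_{y,i},\beta\rangle|$. One of them therefore has absolute value at least $c\ell^\sigma$. Lemma~\ref{lem:conflict} with that $f_S$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Fix an action and $J\ge1$. Round $\rho(x'\mid\cdot,a)$ to supremum-norm nets of $\cF$ of radii $1,\frac12,\dots,2^{-J}$, and take successive differences. Up to a uniform error $2^{-J}$, this writes the density as $\sum_{j=0}^Jg_j(x')$. Each $g_j(x')$ is a function of the current state with supremum norm $O(2^{-j})$. It belongs to a fixed set of at most $\exp(C2^{j\alpha})$ functions.

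Let $N_j=\lceil2^{(J-j)\bar\alpha}\rceil$. Draw independent points $X_{j,i}$, $i\le N_j$, from the reference measure, and define
\[
\widetilde PV=\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}g_j(X_{j,i})V(X_{j,i}).
\]
Once the points are fixed, $\widetilde P$ has at most $\exp(C\sum_jN_j2^{j\alpha})\le\exp(CJ2^{J\bar\alpha})$ possible values as $\rho$ varies.

Let $Z_j(V)\in L_2$ be the $j$th average minus its mean. It is linear in $V$, and $\|Z_j(V)\|_2\lesssim2^{-j}\|V\|_\infty$. By Pinelis's inequality, this norm has a sub-Gaussian tail at scale $C2^{-j}\|V\|_\infty/\sqrt{N_j}$. The class $\cV$ has supremum-norm entropy $O(\eps^{-\alpha})$. Chain through its nets of radii $2^{-k}$, $0\le k\le J-j$, and use the deterministic bound on the remainder. This gives
\[
\EE\sup_{V\in\cV}\|Z_j(V)\|_2\lesssim2^{-J}+\frac{2^{-j}}{\sqrt{N_j}}\sum_{k=0}^{J-j}2^{k(\alpha/2-1)}\lesssim J2^{-J}.
\]
Hence $\EE\|\widetilde P-P\|_\cV\le\eta:=CJ^22^{-J}$ for every $P$ in the class.

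Take any finite $5\eta$-separated family of such operators. By Markov's inequality and averaging, some choice of the points approximates at least half of them within $2\eta$. Their approximations are distinct. So the family has at most $2\exp(CJ2^{J\bar\alpha})$ members. Solving for $J$ proves the entropy bound. It also gives a $B$-bit codebook of radius $O(B^{-1/\bar\alpha}\log^{2+1/\bar\alpha}B)$, and Lemma~\ref{lem:est} gives the regret bound.

For sharpness, take H\"older classes with $\kappa=d/\alpha$ and apply the lower bounds of Theorem~\ref{thm:main}. If $\alpha\ge2$, then $\kappa<\kappa^*$ and $d/\sigma=\alpha$. If $\alpha<2$, then $\kappa>\kappa^*$ for large $d$, and
\[
\frac d\sigma=\frac{2d}{d+3-\alpha(d-1)/d}\longrightarrow2\qquad(d\to\infty).
\]
Thus no exponent smaller than $\bar\alpha$ holds for all classes. \qed

\subsection{Proofs of Theorem~\ref{thm:tune} and Corollary~\ref{cor:sieve}}

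\begin{proof}[Proof of Theorem~\ref{thm:tune}]
Write $\eta=\sd(\hat M,M^{(1)})$ and $i=\Upsilon-\tau+1$. Condition on the earlier batches and put $Q=\hat Q_{\tau-1}\in\cQ$. The regression function in Step III is $\cT_{M^{(0)}}Q-\cT_{\hat M}Q$. By \eqref{eq:similar}, it is within $\eta+\eps_0$ of $\cG$. Projection onto the convex set $\cQ$ cannot increase the distance to $\cT_{M^{(0)}}Q\in\cQ$. We claim that
\[
\EE\|\hat Q_\tau-\cT_{M^{(0)}}\hat Q_{\tau-1}\|_2\lesssim\eta+i\eps_0 .
\]
This is immediate if $|\cG|=1$, so suppose $|\cG|\ge2$. A nonempty batch has size at least $n_0/(4i^2)$, and \eqref{eq:ls} applies. If the batch is empty, then $i^2\eps_0^2\ge n_0\eps_0^2/2\ge(\log2)/2$, and boundedness suffices.

Iterating \eqref{eq:contract} gives
\[
\EE\|\hat Q_\Upsilon-Q^*\|_*\lesssim\sum_{i=1}^\Upsilon\gamma^{i-1}(\eta+i\eps_0)+\gamma^\Upsilon\lesssim\eta+\eps_0+\gamma^\Upsilon .
\]
The result follows from \eqref{eq:greedy}.
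\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sieve}]
Since $|V_Q|\le H$, the function $\cT_{M^{(0)}}Q-\cT_{M^{(1)}}Q$ is within $Cp^{-\kappa/d}$ of $\{\xi^\top\beta:\|\beta\|_1\le Hh\}$. Let $\cQ'$ consist of the members of $2\cQ$ with this property.

By Maurey's empirical method (Vershynin, 2018), this $\ell_1$ ball has Euclidean entropy $O(h^2\eta^{-2}\log p)$ at radius $\eta<Hh$. Its entropy is zero at radius $Hh$. We may therefore take
\[
\eps_0\lesssim p^{-\kappa/d}+\big[h\wedge\sqrt h(\log p/n_0)^{1/4}\big].
\]
As $\cQ'\subset2\cQ$, we may instead take $\eps_0\lesssim n_0^{-\kappa/(2\kappa+d)}$. Use the smaller choice in Theorem~\ref{thm:tune}. Finally, average over the source sample using Lemma~\ref{lem:est} and the codebook of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
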